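# Time-Varying Averaged Operators: the Optimal Tracking Order is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A running algorithm follows the solutions of a time-varying problem while spending one operator evaluation per sampling period $h$. For averaged operators that are not contractions, the running Mann–Krasnosel'skii iteration guarantees a root-mean-square residual of order $h^{1/2}$. In this paper, the best dimension-free order attainable by any deterministic running algorithm is determined. When the operator depends smoothly on time, it is $h^{3/4}$. The upper bound comes from a new prediction-correction method that needs no strong convexity, error bound, or uniqueness of the solution. The lower bound holds even when time enters through a linear additive term, the solution moves along a straight line, and the algorithm has access to all future operators. No prediction scheme, of any order, can therefore do better. Consequences for constrained convex programs and for Douglas–Rachford splitting are derived.

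## 1 Introduction

This paper asks how accurately the fixed points of a time-varying averaged operator can be followed in real time. The question arises whenever a convex program with streaming data is treated by a splitting method and the data change before the method has converged; see [2] for applications in control, signal processing, and power systems.

For smooth strongly convex problems, one iteration per sampling period $h$ gives an error of order $h$. Prediction-correction methods reach order $h^2$ and beyond when enough regularity and computation are available [3, 4]. Simonetto [1] removed strong convexity by working with averaged operators. He showed that if some bounded trajectory of fixed points moves by at most $\delta$ per sample, then a suitably bounded running Mann–Krasnosel'skii iteration has residuals $r_k$ with

$$\frac1T\sum_{k\le T} r_k^2=O\Big(\frac1T+\delta\Big).\tag{1}$$

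Since $\delta$ is proportional to $h$, the error floor is $h^{1/2}$. The gap to the strongly convex case raises two questions. Can a better algorithm lower this floor? Does prediction still help without contraction?

We answer both questions, up to absolute constants.

*i)* We give a running prediction-correction method that, for smooth time dependence, multiplies the right-hand side of (1) by $h^{1/2}$. Its error floor is $h^{3/4}$ (Theorem 3.1).

*ii)* We prove that $3/4$ is an order barrier. It persists when the future is known exactly (Theorem 4.1 and Corollary 4.1). For rougher time dependence, the same construction identifies the optimal orders $1/2$ and $2/3$ (Theorem 5.1).

*iii)* We obtain order $3/4$ for the objective error and the infeasibility of linearly constrained convex programs. We also realize the barrier with a Douglas–Rachford operator (Corollaries 7.1 and 7.2).

Section 2 collects the time-invariant tools. Section 3 presents the problem and the algorithm, Section 4 the barrier, and Section 5 the rougher classes. Earlier work is discussed in Section 6 and optimization in Section 7. Section 8 concludes. The longer proofs are in the appendices.

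**Notation.** Operators are written in sans serif, and $\mathsf I$ is the identity. The norm is Euclidean, and $\Pi$ is the projection onto the closed unit ball. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2 Preliminaries

We use the standard theory of monotone operators [10]. An operator is $\alpha$-averaged if it equals $(1-\alpha)\mathsf I+\alpha\mathsf G$ with $\mathsf G$ nonexpansive. Changing $\alpha$ only rescales the residual, so we take $\mathsf T=(\mathsf I+\mathsf G)/2$. Then $\mathsf I-\mathsf T$ is monotone and $1$-Lipschitz.

In this section $\mathsf M=\mathsf A+\mathsf B$ acts on $\mathbb R^n$, where $\mathsf A$ is maximal monotone and $\mathsf B$ is monotone and $1$-Lipschitz. An *evaluation* computes $\mathsf B$ at one point and, if needed, the resolvent of $\mathsf A$ at one point. For pairs of vectors, define

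$$\|(y,m)\|_\kappa^2=\|y\|^2/\kappa+\kappa\|m\|^2 .$$

**Proposition 2.1** *(Inexact resolvent)* Given $a,q\in\mathbb R^n$ and an integer $\kappa\ge1$, one can compute with at most $24\kappa$ evaluations a pair $(y,m)=:\mathsf P_\kappa(a,q)$ such that $m\in\mathsf M(y)$ and

$$\|(y-a,\,m-q)\|_\kappa^2\le 3\langle m-q,\,a-y\rangle .\tag{2}$$

This follows from the fast extragradient method [11, 12], and (2) is a relative-error condition in the spirit of [13]. A proof is included in Appendix A.

## 3 Problem Formulation and Time-Varying Algorithm

For $t\ge0$ we seek $x\in\mathbb R^n$ with

$$0\in\mathsf M(x;t):=\mathsf A(x)+\mathsf B(x;t),\tag{3}$$

where $\mathsf A$ is maximal monotone and each $\mathsf B(\cdot;t)$ is monotone and $1$-Lipschitz. The *fixed-point problem* of [1] is the case $\mathsf A=0$, $\mathsf B=\mathsf I-\mathsf T$. The term $\mathsf A$ accommodates constraints and nonsmooth regularizers.

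Let $t_k=kh$. A *running algorithm* is a deterministic procedure that makes one evaluation during each period $[t_k,t_{k+1})$. It may use any sample $\mathsf B(\cdot;t_i)$ with $i\le k$. At time $t_k$ it must deliver a point $x_k$, whose residual is

$$r_k=\operatorname{dist}\big(0,\mathsf M(x_k;t_k)\big).$$

For fixed-point problems, $r_k=\|x_k-\mathsf T(x_k;t_k)\|$.

**Assumption 3.1** *(A slow solution trajectory)* There are solutions $x^*(t)$ of (3) with $\|x^*(t)\|\le1$ and $\|x^*(t)-x^*(s)\|\le|t-s|$.

**Assumption 3.2** *(Lipschitz data)* $\|\mathsf B(x;t)-\mathsf B(x;s)\|\le(1+\|x\|)\,|t-s|$.

**Assumption 3.3** *(Smooth data)* $\mathsf B$ is differentiable in $t$, and

$$\|\partial_t\mathsf B(x;t)-\partial_t\mathsf B(y;s)\|\le\|x-y\|+(1+\|x\|)\,|t-s| .$$

Assumption 3.1 is the drift condition of [1] with $\delta=h$. It concerns one trajectory only, so the solution sets may be unbounded and discontinuous. The other two assumptions require no differentiability in $x$. The unit constants are a normalization: any finite constants are reduced to these by passing to $\mathsf M(Xx;t/\omega)/(LX)$ with $X,L,\omega$ large enough.

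The algorithm solves a predicted problem at the two ends of a time window and then fills in the window. Linear interpolation is too inaccurate for the second step, and a separate solve for each sample is too expensive. We use the following procedure instead.

*Monotone bisection.* Let $\kappa=2^\ell$, and let $z_\pm=(y_\pm,m_\pm)$ lie on the graph of a time-invariant $\mathsf M$. Set $z(\pm1)=z_\pm$. At level $i=0,\dots,\ell-1$, insert a node between each two neighbouring nodes $\theta',\theta''$ by

$$z\Big(\frac{\theta'+\theta''}2\Big)=\mathsf P_{\kappa_i}\Big(\frac{z(\theta')+z(\theta'')}2\Big),\qquad \kappa_i=\lceil\kappa/3^i\rceil .$$

This gives a graph point $z(\theta)=(y(\theta),m(\theta))$ for every $\theta\in\Theta=\{-1+2j/\kappa:0\le j<\kappa\}$.

**Lemma 3.1** *(Cost and accuracy of bisection)* Let $\bar z=(\bar y,\bar m)$ be the affine function of $\theta$ with $\bar z(\pm1)=z_\pm$, and let $E=\langle m_+-m_-,\,y_+-y_-\rangle\ge0$. Monotone bisection uses at most $96\kappa$ evaluations, and

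$$\frac1\kappa\sum_{\theta\in\Theta}\|z(\theta)-\bar z(\theta)\|_\kappa^2\le49E,\qquad \max_{\theta\in\Theta}\|y(\theta)-\bar y(\theta)\|\le3\sqrt{\kappa E}.$$

Thus $\kappa$ graph points cost only a constant multiple of one call to $\mathsf P_\kappa$.

Let $h\le1/7200$, and let $\kappa$ be the largest power of two with $7200\kappa^2h\le1$. Put $N=150\kappa$ and $\tau=2Nh$, so that

$$\kappa\tau\le1/24,\qquad \tau/\kappa=300h .\tag{4}$$

The *running bisection algorithm* is the following.

1. Set the anchor $a=0$.
2. **for** $j\ge4$, during the periods $jN,\dots,(j+1)N-1$, **do**:

   *Sample.* Put $s=t_{jN}$ and $\mathsf D=\mathsf B(\cdot;s)-\mathsf B(\cdot;s-\tau)$. All calls to $\mathsf P$ refer to $\mathsf M(\cdot;s)$.

   *Predict.* Compute $b=\mathsf D(a)$ and $(y_\pm,m_\pm)=\mathsf P_\kappa(a,\mp b)$.

   *Fill in.* Apply monotone bisection to $(y_\pm,m_\pm)$. For $(j+1)N\le k<(j+2)N$, set $x_k=y(\vartheta)$, where $\vartheta$ is the largest element of $\Theta$ not exceeding $(t_k-s)/\tau$.

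   *Correct.* Update the anchor by
   $$v=m_++m_-+2\mathsf D(y_+)-2\mathsf D(y_-),\qquad a\leftarrow\Pi\big(a-\kappa v/48\big).\tag{5}$$

One pass uses at most $48\kappa+96\kappa+6\le N$ evaluations and ends before its outputs are due. The method is therefore a running algorithm.

**Theorem 3.1** *(Tracking of order 3/4)* Under Assumptions 3.1–3.3, the running bisection algorithm satisfies $\|x_k\|\le C$ and, for every $T\ge5N$,

$$\frac1T\sum_{k=5N}^{T}r_k^2\le C\sqrt h\,\Big(\frac1T+h\Big).\tag{6}$$

The proof is in Appendix A. Both terms of (1) gain a factor $\sqrt h$, after a start-up of $5N\le9h^{-1/2}$ samples. We have not optimized the constants, which are large.

The gain cannot be obtained by a sharper analysis of the plain iteration. On $\mathbb C=\mathbb R^2$, take $\mathsf T(x)=x^*+(x-x^*)/(1+\mathrm i\sqrt h)$ with $|x^*|=1/2$. Iterating from $0$ gives $r_k\ge\sqrt h/5$ for all $k\le1/h$.

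The vector $v$ in (5) is the second key ingredient. It adds an approximate value of $\mathsf M$ at $y_+$ in the future to one at $y_-$ in the past. Their terms of order $\tau$ cancel, which permits a step of length proportional to $\kappa$. Yet the two monotonicity inequalities together retain the quantity $E$ that governs Lemma 3.1.

## 4 An order barrier

The algorithm above uses only first-order prediction, so one might expect further smoothness to raise the order. It does not, even if causality is dropped altogether.

**Theorem 4.1** *(Lower bound with a known future)* Let $K\ge512$ be an integer, $h=1/K$, and $n\ge K^2$. Consider any deterministic procedure that evaluates $\mathsf T$ at $K$ adaptively chosen pairs $(x,t)\in\mathbb R^n\times[0,1]$ and only then returns $x_1,\dots,x_K$. There are a nonexpansive $\mathsf G_0$ and a vector $b$ of norm $1/2$ such that

$$\mathsf T(x;t)=\tfrac12\big(x+\mathsf G_0(x)+tb\big),\qquad 0\le t\le 1,$$

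has a unique fixed point $x^*(t)=x^*(0)+tb$, which lies in the unit ball, and

$$r_k\ge c\,h^{3/4}\quad\text{for more than half of the indices } k\in\{1,\dots,K\}.$$

The proof is in Appendix B. The obstruction is not a transient effect. Define the optimal asymptotic error

$$\mathcal E(h)=\sup_n\ \inf_{\text{running algorithms}}\ \sup_{\text{problems}}\ \limsup_{T\to\infty}\Big(\frac1T\sum_{k=1}^Tr_k^2\Big)^{1/2}.$$

**Corollary 4.1** *(Optimal order)* Over fixed-point problems satisfying Assumptions 3.1–3.3, and for $h=1/K$ with $K\ge7200$ an integer,

$$c\,h^{3/4}\le\mathcal E(h)\le C\,h^{3/4}.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, fix a running algorithm in dimension $K^2$ and put $\chi(t)=\sin^2(\pi t)/30$. For $j=0,1,\dots$ define

$$\mathsf B(x;3j+t)=\chi(t)\big(x-\mathsf T_j(x;t)\big)\quad(0\le t\le1),\qquad \mathsf B(x;3j+t)=0\quad(1\le t\le3).$$

Once $\mathsf T_0,\dots,\mathsf T_{j-1}$ are fixed, the algorithm acts on $[3j,3j+1]$ as a procedure with at most $K$ evaluations of $\mathsf T_j$. Choose $\mathsf T_j$ for this procedure by Theorem 4.1.

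The operator $\mathsf I-\mathsf B$ is $1/2$-averaged. While $\mathsf B=0$ every point is a solution, so the fixed-point trajectories can be joined by segments traversed at speed at most one. This gives Assumption 3.1. Assumptions 3.2 and 3.3 follow from the product rule: we have $\|x-\mathsf T_j(x;t)\|\le1+\|x\|$, $|\chi'|\le\pi/30$ and $|\chi''|\le2\pi^2/30$, and $\chi,\chi'$ vanish at $0$ and $1$.

In each cycle of $3K$ samples, at least $K/5$ of the indices in Theorem 4.1 have $t\in[1/8,7/8]$, where $\chi\ge c$. The claim follows. ∎

In other words, a residual $\varepsilon$ requires $\Theta(\varepsilon^{-4/3})$ evaluations per unit time. A single time-invariant problem requires $\Theta(\varepsilon^{-1})$ [14, 15].

## 5 Rougher time variations

The next result shows what each assumption contributes.

**Theorem 5.1** *(Optimal orders without smoothness)* Let $h=1/K$ with $K\ge512$ an integer. Over fixed-point problems,

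(a) under Assumption 3.1 alone, $c\,h^{1/2}\le\mathcal E(h)\le C\,h^{1/2}$;

(b) under Assumptions 3.1 and 3.2, $c\,h^{2/3}\le\mathcal E(h)\le C\,h^{2/3}$.

The proof is at the end of Appendix B. Table 1 summarizes the results.

| Time dependence of the operator | Optimal order | Attained by |
|---|---|---|
| Arbitrary | $h^{1/2}$ | Bounded Mann–Krasnosel'skii iteration [1] |
| Lipschitz | $h^{2/3}$ | Anchor correction, no prediction |
| Smooth | $h^{3/4}$ | Running bisection |

*Table 1. Optimal dimension-free residual under Assumption 3.1.*

## 6 Connections with existing work

The problem, the error measure, and the projection onto a bounding set come from [1]. Square-root bounds also arise by other routes. Madden, Becker and Dall'Anese [5] use regularization for smooth convex costs. Building on [7], Anagnostides et al. [6] prove an analogue of (1) for optimistic gradient descent in time-varying zero-sum games. Hadiji, Sachs and Guzmán [9] track the solutions of variational inequalities under contractivity or strong monotonicity.

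The closest improvement we know of is by Kamijima, Marumo and Takeda [8]. For composite minimization on a compact domain, they lower the objective gap from order $h^{1/2}$ to $h^{2/3}$. Their bound holds at every sample and needs no slow solution trajectory, so neither result contains the other. Their analysis uses the objective as a potential, which general averaged operators do not have.

Prediction by finite differences is standard [3, 4], and moving an anchor along an inexact resolvent direction is due to Solodov and Svaiter [13]. In the lower bound, the resisting rotation and the use of shift operators are classical [15, 16]. Lemma B.2 rests on the Poisson-kernel identity for contractions [17], and Section 7.2 uses a form of Fitzpatrick's function [18]. To our knowledge, monotone bisection, the two-sided correction (5), and the order barrier are new.

## 7 Consequences for Time-varying Convex Optimization

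### 7.1 Linearly constrained composite problems

Consider

$$\operatorname*{minimize}_x\ F(x;t):=f(x;t)+g(x)\quad\text{subject to}\quad H(t)x=q(t),\tag{7}$$

with $f(\cdot;t)$ convex and differentiable and $g$ closed, convex and proper. This covers $\ell_1$-regularized, linear and semidefinite programs. The optimality conditions have the form (3) with

$$\mathsf A(x,p)=(\partial g(x),0),\qquad \mathsf B(x,p;t)=\big(\nabla f(x;t)+H(t)^{\mathsf T}p,\ q(t)-H(t)x\big).$$

**Corollary 7.1** Suppose that:

- $\nabla f$ is uniformly Lipschitz in $x$ and satisfies Assumptions 3.2 and 3.3 up to constant factors;
- $H$ is bounded, and $H,q$ have bounded first and second derivatives;
- (7) has a bounded Lipschitz trajectory of primal-dual solutions.

Then, for small $h$, the rescaled running bisection algorithm satisfies (6) with $r_k$ replaced by

$$|F(x_k;t_k)-F^*(t_k)|+\|H(t_k)x_k-q(t_k)\|,$$

where $F^*$ is the optimal value. The constant depends only on the listed bounds.

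*Proof.* Fix $k$ and drop it from the notation. Take $(e,e')\in\mathsf M(x,p)$ of norm $r$. Then $e'=q-Hx$ and $e-H^{\mathsf T}p\in\partial F(x)$, while $-H^{\mathsf T}p^*\in\partial F(x^*)$. Convexity gives

$$\langle p^*,e'\rangle\le F(x)-F^*\le\langle e,x-x^*\rangle+\langle p,e'\rangle .$$

Both $(x,p)$ and $(x^*,p^*)$ are bounded, so Theorem 3.1 applies. ∎

### 7.2 Douglas–Rachford splitting

Write $\mathsf C_f=2\operatorname{prox}_f-\mathsf I$. The Douglas–Rachford operator of $f+g$ is $(\mathsf I+\mathsf C_g\mathsf C_f)/2$.

**Corollary 7.2** Apart from uniqueness of the fixed point, Theorem 4.1 holds with $\mathsf T(\cdot;t)$ the Douglas–Rachford operator of $f+g(\cdot;t)$. Here $f$ is closed, convex, proper and time-invariant. The function $g(\cdot;t)$ encodes a linear cost and linear equality constraints, with cost vector and right-hand side proportional to $t$.

*Proof.* Let $\mathsf G=\mathsf G_0+tb$ be the operator (13) on $\mathbb R^{n_0}$. On $\mathbb R^{n_0}\times\mathbb R^{n_0}$ define

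$$f(u,v)=\tfrac12\sup_x\big\{\|u\|^2-\|v\|^2-\|u-x/2\|^2+\|v-\mathsf G_0(x)/2\|^2\big\}.$$

This is a supremum of affine functions. By nonexpansiveness, at $(y,\mathsf G_0(y))/2$ it is attained at $x=y$, with slope $(y,-\mathsf G_0(y))/2$. Hence $\mathsf C_f(y,0)=(0,\mathsf G_0(y))$.

Let $g(u,v;t)=-t\langle b,u+v\rangle/4$ if $u-v=tb/2$, and $+\infty$ otherwise. Then $\mathsf C_g(u,v)=(v+tb,u)$, so $\mathsf C_g\mathsf C_f(y,0)=(\mathsf G(y;t),0)$.

The spanned runs of $\mathsf C_g\mathsf C_f$, as defined in Appendix B, are therefore those of $\mathsf G$. Apply Lemmas B.1 and B.3, noting that $2n_0+2K\le K^2$. The transformation in Lemma B.1 amounts to adding $\frac12\|\cdot\|^2$ of the extra coordinates to $f$ and rotating the variables. ∎

## 8 Conclusions

Without contraction, prediction improves the tracking residual to order $h^{3/4}$, and no deterministic method can go further in high dimension. The barrier applies to methods that use the averaged operator as a black box. It leaves open what can be gained by randomization, or by access to more structure, such as the two proximal maps of a splitting separately.

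## Appendix A: Proofs of Proposition 2.1, Lemma 3.1 and Theorem 3.1

*Proof (of Proposition 2.1).* Translate so that $a=0$. The operator $\mathsf F(y)=\mathsf B(y)-q+y/\kappa$ is $2$-Lipschitz and $1/\kappa$-strongly monotone. Let $y^*$ be the zero of $\mathsf A+\mathsf F$. Starting from $y_0=g_0=0$, with $\lambda_i=i/(i+1)$, iterate

$$\tilde y_i=\lambda_i(y_i-g_i/2),\qquad y_{i+1}=(\mathsf I+\mathsf A/2)^{-1}\big(\lambda_iy_i-\mathsf F(\tilde y_i)/2\big),$$

$$v_i=2(\lambda_iy_i-y_{i+1}),\qquad g_{i+1}=v_i+\mathsf F(y_{i+1})-\mathsf F(\tilde y_i).$$

Then $g_{i+1}\in(\mathsf A+\mathsf F)(y_{i+1})$ and

$$\|g_{i+1}-v_i\|\le2\|y_{i+1}-\tilde y_i\|=\|\lambda_ig_i-v_i\|.$$

Squaring and multiplying by $(i+1)^2/4$ gives

$$\tfrac14\big((i+1)^2\|g_{i+1}\|^2-i^2\|g_i\|^2\big)\le\big\langle(i+1)g_{i+1}-ig_i,\ iy_i-(i+1)y_{i+1}\big\rangle .$$

For $V_i=\frac14i^2\|g_i\|^2+i\langle g_i,y_i\rangle$, this reads

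$$V_{i+1}-V_i\le-i(i+1)\langle g_{i+1}-g_i,\,y_{i+1}-y_i\rangle\le0 .$$

Thus $V_i\le0$. For $i\ge1$ we also have $\langle g_i,y_i-y^*\rangle\ge0$, and so $\|g_i\|\le4\|y^*\|/i$.

Stop at $i=12\kappa$. Put $y=y_i$, $\xi=\kappa g_i$ and $m=q+(\xi-y)/\kappa\in\mathsf M(y)$. Strong monotonicity gives $\|y-y^*\|\le\|\xi\|$. Hence $3\|\xi\|\le\|y^*\|\le\|y\|+\|\xi\|$, that is, $\|\xi\|\le\|y\|/2$. This implies $\|\xi\|^2\le\|y\|^2-\langle\xi,y\rangle$, which is (2) after expanding. ∎

*Proof (of Lemma 3.1).* For a cell $I=[\theta',\theta'')$ between neighbouring nodes, put

$$E_I=\langle m(\theta'')-m(\theta'),\,y(\theta'')-y(\theta')\rangle\ge0 .$$

Suppose $I$ is split at level $i$ into $I'$ and $I''$. Write the new point as the average of its two neighbours plus $(u,e)$. Expansion and (2) give

$$E_{I'}+E_{I''}=\tfrac12E_I+2\langle e,u\rangle,\qquad \|(u,e)\|_{\kappa_i}^2\le-3\langle e,u\rangle .$$

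It follows that $E_{I'}+E_{I''}\le E_I/2$, so the $E_I$ at level $i$ sum to at most $2^{-i}E$. Since $E_{I'},E_{I''}\ge0$, it also follows that $\|(u,e)\|_{\kappa_i}^2\le\frac34E_I$. As $3^{-i}\kappa\le\kappa_i\le\kappa$, we obtain

$$\|(u,e)\|_\kappa^2\le\tfrac34\,3^iE_I,\qquad \|u\|^2\le\tfrac34\,2^{-i}\kappa E .$$

Let $z^{(i)}$ be the piecewise affine interpolant before level $i$, so that $z^{(0)}=\bar z$ and $z^{(\ell)}=z$ on $\Theta$. On $I$, the difference $z^{(i+1)}-z^{(i)}$ equals $(u,e)$ times a number in $[0,1]$. Each cell contains a fraction $2^{-i}$ of $\Theta$. Therefore

$$\frac1\kappa\sum_{\theta\in\Theta}\|z^{(i+1)}(\theta)-z^{(i)}(\theta)\|_\kappa^2\le2^{-i}\cdot\tfrac34\,3^i\cdot2^{-i}E=(3/4)^{i+1}E .$$

Both estimates of the lemma follow from the triangle inequality, because $\sum_{i\ge0}(3/4)^{(i+1)/2}<7$ and $\sum_{i\ge0}(\frac34\,2^{-i})^{1/2}<3$. The cost is at most $24\sum_{i<\ell}2^i(3^{-i}\kappa+1)\le96\kappa$. ∎

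*Proof (of Theorem 3.1).* Fix one pass. Assumptions 3.2 and 3.3 and Taylor's formula give

$$\|b\|\le2\tau,\qquad\|\mathsf D(y)-b\|\le\tau\|y-a\|,$$

$$\|\mathsf B(y;s+\theta\tau)-\mathsf B(y;s)-\theta\mathsf D(y)\|\le3\tau^2(1+\|y\|)\quad\text{for }|\theta|\le2 .\tag{8}$$

Define

$$g_\pm=m_\pm\pm b,\qquad d_\pm=a-y_\pm,\qquad \Gamma=\sum_\pm\langle g_\pm,d_\pm\rangle,\qquad W=\Gamma+E,$$

with $E$ as in Lemma 3.1. By (2),

$$\sum_\pm\|(d_\pm,g_\pm)\|_\kappa^2\le3\Gamma .\tag{9}$$

We show that the anchor makes progress proportional to $\kappa W$, and that $W$ bounds the residuals.

*Step 1: the correction direction.* Write $v=v_++v_-$, where

$$v_\pm=m_\pm\pm2\mathsf D(y_\pm)=g_\pm\pm b+\rho_\pm,\qquad\|\rho_\pm\|\le2\tau\|d_\pm\| .$$

The terms $\pm b$ cancel in $v$. Since $2\tau\le1/\kappa$, inequality (9) gives $\|v\|^2\le12\Gamma/\kappa$.

Put $\xi_\pm=\kappa g_\pm-d_\pm$. By (9), $\sum_\pm\|\xi_\pm\|^2\le\kappa\Gamma$. The definition of $E$ and the inequality $\langle p,p'\rangle\ge-\frac14\|p-p'\|^2$ give

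$$2\langle b,d_+-d_-\rangle=E+\langle g_+-g_-,\,d_+-d_-\rangle\ge E-\frac{\|\xi_+-\xi_-\|^2}{4\kappa}\ge E-\frac\Gamma2 .$$

Also $\sum_\pm\langle\rho_\pm,d_\pm\rangle\ge-6\kappa\tau\Gamma\ge-\Gamma/4$ by (4) and (9). Hence

$$\sum_\pm\langle v_\pm,d_\pm\rangle\ge\Gamma+\Big(\frac E2-\frac\Gamma4\Big)-\frac\Gamma4=\frac W2 .\tag{10}$$

*Step 2: progress of the anchor.* By (8), $v_\pm$ is within $3\tau^2(1+\|y_\pm\|)$ of an element of $\mathsf M(y_\pm;s\pm2\tau)$. Apply monotonicity against $x^*(s\pm2\tau)$, which is within $2\tau$ of $x^*(s)$. Omitting the subscript $\pm$ on $v,y,g,d$, we get

$$\begin{aligned}-\langle v,y-x^*(s)\rangle&\le2\tau\|v\|+3\tau^2(1+\|y\|)^2\\&\le2\tau\|g\|+4\tau^2(1+\|d\|)+3\tau^2(2+\|d\|)^2\\&\le2\tau\|g\|+\tau^2(24+11\|d\|^2)\\&\le\tfrac1{12}\|(d,g)\|_\kappa^2+36\tau^2 .\end{aligned}$$

The last line uses Young's inequality and (4). Summing over both signs and using (9) and (10), the full vector $v=v_++v_-$ satisfies

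$$\langle v,a-x^*(s)\rangle\ge W/4-72\tau^2 .$$

Therefore the new anchor $a^+$ obeys

$$\|a^+-x^*(s)\|^2\le\|a-x^*(s)\|^2-\frac{\kappa W}{96}+3\kappa\tau^2+\frac{\kappa W}{192}.$$

Replacing $x^*(s)$ by $x^*(s+\tau/2)$ increases the left-hand side by at most $2\tau$. Let $R_j=\|a-x^*(t_{jN})\|^2\in[0,4]$ at the start of pass $j$. We have shown that

$$\kappa W_j/192\le R_j-R_{j+1}+3\tau .\tag{11}$$

In particular $\kappa W_j\le C$. By (9) and Lemma 3.1, $\|x_k-a\|\le\sqrt{3\kappa\Gamma}+3\sqrt{\kappa E}\le C$, so the outputs are bounded.

*Step 3: the residuals.* For $\vartheta\in\Theta$, put $Q(\vartheta)=\|z(\vartheta)-(a,-\vartheta b)\|_\kappa^2$. The pair $\bar z(\vartheta)-(a,-\vartheta b)$ is a convex combination of the pairs $(-d_\pm,g_\pm)$. So (9) and Lemma 3.1 give

$$\frac1\kappa\sum_{\vartheta\in\Theta}Q(\vartheta)\le\big(7\sqrt E+\sqrt{3\Gamma}\big)^2\le52W .\tag{12}$$

Consider an output time $t_k=s+\theta\tau$ with node $\vartheta$, so that $0\le\theta-\vartheta<2/\kappa$. Let $(y,m)=z(\vartheta)$. Since $m+\mathsf B(y;t_k)-\mathsf B(y;s)\in\mathsf M(y;t_k)$, the bounds (8) and (4) yield

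$$\begin{aligned}r_k&\le\|m+\vartheta b\|+4\tau/\kappa+\tau\|y-a\|+3\tau^2(2+\|y-a\|)\\&\le\|m+\vartheta b\|+\|y-a\|/\kappa+1500h .\end{aligned}$$

Thus $r_k^2\le3Q(\vartheta)/\kappa+Ch^2$. Each node serves at most $2\tau/(\kappa h)=600$ samples. By (12), the squared residuals produced by pass $j$ sum to at most $CW_j+CNh^2$.

The outputs up to index $T$ come from at most $T/N$ passes. Summing (11) over these passes gives

$$\sum_{k=5N}^Tr_k^2\le\frac C\kappa(1+hT)+CTh^2 .$$

Since $\kappa\ge c\,h^{-1/2}$, this is (6). ∎

## Appendix B: Proofs of Theorems 4.1 and 5.1

Evaluating $\mathsf T$ is equivalent to evaluating $\mathsf G=2\mathsf T-\mathsf I$. A *run* consists of $K$ evaluations followed by $K$ outputs. Call it *spanned* if every evaluated or returned point lies in the linear span of the values of $\mathsf G$ obtained before it.

**Lemma B.1** *(Resisting rotation)* Let $\mathsf G(\cdot;t)$ act on $\mathbb R^{n_0}\subset\mathbb R^n$, where $n\ge n_0+2K$, and let $\Pi_0$ be the orthogonal projection onto $\mathbb R^{n_0}$. For every deterministic procedure there is an orthogonal matrix $U$ with the following property. When the procedure is applied to $\mathsf G_U(x;t)=U^{\mathsf T}\mathsf G(\Pi_0Ux;t)$, the images $\Pi_0Ux$ of its points form a spanned run of $\mathsf G$. Moreover,

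$$\|x-\mathsf G_U(x;t)\|\ge\|\Pi_0Ux-\mathsf G(\Pi_0Ux;t)\| .$$

*Proof.* We maintain a linear isometry $U$ from a subspace $\mathcal D$ onto $\mathcal W\oplus\mathcal Z$. Here $\mathcal W$ is the span of the values of $\mathsf G$ so far, and $\mathcal Z\perp\mathbb R^{n_0}$. All three spaces start at $\{0\}$.

When the procedure produces a point $x\notin\mathcal D$, extend $U$ to $\mathcal D+\mathbb Rx$ by adding a dimension to $\mathcal Z$. This happens at most $2K$ times, and it ensures $\Pi_0Ux\in\mathcal W$.

If $x$ is to be evaluated at time $t$, compute $w=\mathsf G(\Pi_0Ux;t)$. If $w\notin\mathcal W$, add it to $\mathcal W$ and extend $U$ using any direction orthogonal to $\mathcal D$. Answer $U^{-1}w$.

At the end, extend $U$ to $\mathbb R^n$. The inequality follows by applying $\Pi_0U$ to $x-\mathsf G_U(x;t)$. ∎

The next lemma limits how much work can be shared between different times. Let $\alpha,\beta\in(0,1)$ with $\alpha^2+\beta^2=1$. Define the linear isometry

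$$\phi:\mathbb R^\nu\to\ell^2(\mathbb N;\mathbb R^\nu),\qquad\phi(p)=\beta\,(p,\alpha p,\alpha^2p,\dots),$$

and let $e_1,\dots,e_\nu$ be the standard basis of $\mathbb R^\nu$.

**Lemma B.2** *(Trace inequality)* Let $\mathcal V$ be a finite-dimensional space of finitely supported sequences that is invariant under the backward shift $S(w_0,w_1,\dots)=(w_1,w_2,\dots)$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Then

$$\sum_{j=1}^\nu\|\Pi_{\mathcal V}\phi(e_j)\|^2\le\beta^2\dim\mathcal V .$$

*Proof.* The shift is nilpotent on $\mathcal V$, so $Y=(\mathsf I-\alpha S|_{\mathcal V})^{-1}$ has trace $\dim\mathcal V$. For $w\in\mathcal V$ and $y=Yw$, we have $y_0=\sum_i\alpha^iw_i$ and $\alpha Sy=y-w$. Hence

$$\beta^{-2}\sum_j\langle w,\phi(e_j)\rangle^2=\|y_0\|^2=\|y\|^2-\|Sy\|^2\le\|y\|^2-\|y-w\|^2=2\langle Yw,w\rangle-\|w\|^2 .$$

Sum over an orthonormal basis of $\mathcal V$. ∎

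**The hard operators.** Fix an integer $1\le\nu\le K/8$ and put

$$\eta=\frac1{2\sqrt K},\qquad\beta^2=\frac\nu{16K},\qquad\alpha^2=1-\beta^2 .$$

Define $\gamma(u,\rho)=\min\{\operatorname{dist}(u,\mathbb Z),|\rho|\}\,e_{\lceil u\rceil}$ for $0<u<\nu$, and $\gamma(u,\rho)=0$ otherwise. Then

$$\|\gamma(u,\rho)-\gamma(u',\rho')\|\le\max\{|u-u'|,|\rho-\rho'|\}.$$

This is clear if no integer lies between $u$ and $u'$. Otherwise the left-hand side is at most $\operatorname{dist}(u,\mathbb Z)+\operatorname{dist}(u',\mathbb Z)\le|u-u'|$.

The state is $x=(s,\sigma,p,w)$, with $s\in\mathbb R$, $\sigma=(\sigma_0,\dots,\sigma_K)\in\mathbb R^{K+1}$, $p\in\mathbb R^\nu$ and $w=(w_0,\dots,w_K)\in(\mathbb R^\nu)^{K+1}$. Its dimension is $n_0=(\nu+1)(K+2)$. Set

$$\mathsf G(x;t)=\Big(\frac t2,\ \ (\eta,\sigma_0,\dots,\sigma_{K-1}),\ \ \alpha^2p+\beta\xi,\ \ (\beta p,\alpha w_0,\dots,\alpha w_{K-1})\Big),\tag{13}$$

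with one of two choices of $\xi$:

- *smooth version*, for $\nu\le\sqrt K$: $\ \xi=\eta\,\gamma(2\nu s,\,1-\sigma_K/\eta)$;
- *rough version*: $\ \xi=\eta\,\gamma(\nu t,\,1-\sigma_K/\eta)$.

The signal $\xi$ visits $\nu$ orthogonal directions in turn. At the true solution it is switched off by $\sigma_K$, a coordinate that no spanned run can reach.

Both versions are nonexpansive. Indeed, write $\Delta$ for the difference between two states at the same time. Then $\|\Delta\xi\|^2\le|\Delta s|^2+|\Delta\sigma_K|^2$, where the smooth version uses $2\nu\eta\le1$. By Cauchy–Schwarz,

$$\|\alpha^2\Delta p+\beta\Delta\xi\|^2\le\alpha^2\|\Delta p\|^2+\|\Delta\xi\|^2 .$$

Adding the four components gives $\|\Delta\mathsf G\|\le\|\Delta x\|$.

A fixed point has $s=t/2$ and $\sigma_i=\eta$ for all $i$. Hence $\xi=0$, $p=0$ and $w=0$. The fixed point is therefore unique, and its squared norm is at most $1/4+(K+1)/(4K)\le1$ for $t\in[0,1]$.

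**Lemma B.3** *(Spanned runs)* In either version, every spanned run satisfies

$$\|x_k-\mathsf G(x_k;t_k)\|\ge\frac{\sqrt\nu}{512K}$$

for more than half of the indices $k\in\{1,\dots,K\}$.

*Proof.* By induction, the $i$-th value obtained has $\sigma_l=0$ and $w_l=0$ for $l\ge i$. All points of the run therefore have $\sigma_K=0$ and $w_K=0$.

Let $\mathcal V$ be the span of the $w$-components of the $K$ values, extended by zeros to infinite sequences. By (13), the backward shift of such a component is $\alpha$ times the $w$-component of the evaluated point, which lies in $\mathcal V$. Lemma B.2 now gives

$$\sum_j\|\Pi_{\mathcal V}\phi(e_j)\|^2\le\beta^2K=\nu/16 .$$

Call $j$ *hard* if $\operatorname{dist}(\phi(e_j),\mathcal V)\ge1/2$. Any other index contributes more than $3/4$ to the sum, so at least $11\nu/12$ indices are hard.

Let $x=(s,\sigma,p,w)$ be the output for a time $t$, and put $\varrho=\|x-\mathsf G(x;t)\|$ and $\xi_t=\eta\gamma(\nu t,1)$. The $s$- and $p$-components of the residual give

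$$\|\xi-\xi_t\|\le|s-t/2|\le\varrho,\qquad\|\beta p-\xi\|\le\varrho/\beta .$$

The map $w\mapsto(\beta p,\alpha w_0,\alpha w_1,\dots)$ is an $\alpha$-contraction of $\ell^2$ with fixed point $\phi(p)$. At our $w$ it agrees with the last component of (13), because $w_K=0$. Hence

$$\|w-\phi(p)\|\le\varrho/(1-\alpha)\le2\varrho/\beta^2 .$$

Since $w\in\mathcal V$, these three bounds imply

$$\operatorname{dist}(\phi(\xi_t),\mathcal V)\le\|\phi(\xi_t)-\beta w\|\le4\varrho/\beta .$$

If $\lceil\nu t\rceil$ is hard and $\operatorname{dist}(\nu t,\mathbb Z)\ge1/8$, the left-hand side is at least $\eta/16$. In that case $\varrho\ge\beta\eta/64=\sqrt\nu/(512K)$.

For each hard index, these times form an interval of length $3/(4\nu)$. It contains at least $3K/(4\nu)-1\ge5K/(8\nu)$ sampling times. The total is at least $55K/96>K/2$. ∎

*Proof (of Theorem 4.1).* Take the smooth version with $\nu=\lfloor\sqrt K\rfloor$. Time appears only in the first component of (13), so $\mathsf G=\mathsf G_0+tb$ with $\|b\|=1/2$, and $x^*(t)=x^*(0)+tb$. Passing to $\mathsf G_U$ preserves this form, nonexpansiveness, and the uniqueness and norm of the fixed point. Lemmas B.1 and B.3 give $r_k\ge\sqrt\nu/(1024K)\ge c\,h^{3/4}$ for more than half of the indices. ∎

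*Proof (of Theorem 5.1).* For the lower bounds use the rough version, with $\nu=\lfloor K/8\rfloor$ in case (a) and $\nu=\lfloor K^{2/3}\rfloor$ in case (b). Then $\sqrt\nu/K$ is at least $c\,h^{1/2}$ and $c\,h^{2/3}$, respectively. In case (b), $\beta\eta\nu\le1/8$, so $\mathsf G$ is $1$-Lipschitz in time. Apply Lemmas B.1 and B.3, and concatenate as in Corollary 4.1.

The upper bound in (a) is the argument of [1]. The iteration $x_{k+1}=\Pi\,\mathsf T(x_k;t_k)$ satisfies

$$r_k^2\le\|x_k-x^*(t_k)\|^2-\|x_{k+1}-x^*(t_{k+1})\|^2+4h,$$

and summation gives the claim.

For (b), let $\kappa=\lfloor h^{-1/3}\rfloor$ and $N=24\kappa$, and start from $a=0$. In pass $j$, compute $(y,m)=\mathsf P_\kappa(a,0)$ for $\mathsf M(\cdot;t_{jN})$. Output $y$ throughout the next pass, and set $a\leftarrow\Pi(a-\kappa m/3)$.

Put $\Gamma_j=\langle m,a-y\rangle$. Monotonicity gives $\langle m,a-x^*(t_{jN})\rangle\ge\Gamma_j$, and (2) gives $\kappa\|m\|^2\le3\Gamma_j$. With $R_j$ as in (11), it follows that

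$$\kappa\Gamma_j/3\le R_j-R_{j+1}+4Nh .$$

By Assumption 3.2, $r_k\le\|m\|+2Nh(2+\|y-a\|)$. Using (2) and $\kappa^2h\le1$, we get $r_k^2\le C(\Gamma_j/\kappa+\kappa^2h^2)$. Summation gives

$$\frac1T\sum_{k=N}^Tr_k^2\le C\,h^{1/3}\Big(\frac1T+h\Big).\qquad∎$$
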